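\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assm}{Assumption}
\newtheorem{lema}{Lemma}
\newtheorem{thme}{Theorem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\arcosh}{arcosh}
\newcommand{\pt}[1]{\langle #1\rangle}

\title{Minimal Clearance and Rescue Time in Safe Output Regulation of Coupled Hyperbolic PDE-ODE Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how far from a safety barrier an output-feedback controller must keep the regulated output, and how soon it can guarantee safety without a bound on the initial data. The plant is the $2\times2$ hyperbolic PDE-ODE system of Wang and Krstic, with known constant coefficients, nonzero in-domain couplings and distal reflection, an unconstrained input, and a sensor at each end. Let $\tau_2$ be the travel time from the actuator to the ODE, $\tau_1$ the return time, $R$ the radius of the initial uncertainty, and $\delta$ the bound on the sensor noise. It is shown that:
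1) The least worst-case clearance has an exact characterization, and is approached by controllers that keep the plant states and the input bounded;
2) At a fixed time $t>\tau_2$, as $R/\delta\to\infty$, this clearance is of order $R$ before $\tau_2+\min\{\tau_1,\tau_2\}$ and of order $\delta$ after $\tau_2+\max\{\tau_1,\tau_2\}$;
3) Strictly between these times it equals $\sqrt{R\delta}$ up to a subpolynomial factor if $\tau_1<\tau_2$, and $\delta$ times an unbounded subpolynomial factor if $\tau_1>\tau_2$;
4) With no bound on the initial data, the infimal rescue time is $\tau_2+\min\{\tau_1,\tau_2\}$ for exact sensors and $\tau_2+\max\{\tau_1,\tau_2\}$ for every positive noise level. An explicit linear regulator meets any deadline beyond the latter time.
\end{abstract}

\section{Introduction}
\subsection{Output Regulation and Observation of Coupled Hyperbolic PDEs}
Backstepping regulators for $2\times2$ hyperbolic systems go back to \cite{Aamo}. Finite-time regulation was achieved in \cite{Deutscher} and minimum-time regulation in \cite{DG}. Predictive output feedback for hyperbolic PDE-ODE systems was developed in \cite{SAC}.

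The speed of such designs is limited by the time needed to observe the plant. With travel times $\tau_1,\tau_2$ and sensors at both ends, the classical observation time is $\max\{\tau_1,\tau_2\}$ \cite{Li}, and the two-sided observer of \cite{AD} attains it. The influence of in-domain couplings on minimal control times is studied in \cite{HO} and surveyed in \cite{HOsurvey}. These results concern exact observability or controllability. They do not say how well one future output can be predicted from a shorter, noisy record, and safety turns out to depend on that quantity.

\subsection{Safe Control}
Control barrier functions \cite{Ames} and nonovershooting backstepping \cite{KB} keep an output on one side of a barrier. When the state is estimated, the constraint is tightened by a bound on the estimation error \cite{Dean,AP}.

The closest work is that of Wang and Krstic \cite{WK}, who introduced safe output regulation for hyperbolic PDE-ODE systems. Their output-feedback law assumes known bounds on the initial plant and disturbance states. It pushes the output away from the barrier by a decaying term whose amplitude is proportional to the bound on the initial estimation error. The subsequent design \cite{ZWL} treats ODEs with an input delay and unknown parameters.

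These are sufficient conditions. We ask how much of the retreat from the barrier is unavoidable, and from what time on the known bounds can be dropped.

\subsection{Main Contributions}
The following results hold for the plant of \cite{WK} with $d_1d_2\ne0$, known parameters and an unconstrained input.

1) We identify the least worst-case clearance over all causal controllers (Theorem \ref{th:opt}) and determine its growth (Theorem \ref{th:growth}). With $T=t-\tau_2$ fixed and $L=\log(R/\delta)\to\infty$, it is as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Length of the usable record & Least clearance at time $t$\\ \hline
$0<T<\min\{\tau_1,\tau_2\}$ & of order $R$\\
$\tau_1<T<\tau_2$ & $\sqrt{R\delta}\,\exp\big(O(L/\log L)\big)$\\
$\tau_2<T<\tau_1$ & $\delta\exp\big((\frac12\arcosh\frac{t}{t-2\tau_2}+o(1))L/\log L\big)$\\
$T>\max\{\tau_1,\tau_2\}$ & of order $\delta$\\ \hline
\end{tabular}
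\end{center}
Thus, for unequal speeds, the clearance stops being proportional to $R$ strictly before the classical observation time of \cite{Li,AD}.

2) We find the infimal time after which safety can be guaranteed for arbitrary initial data (Theorem \ref{th:time}). For unequal speeds it is discontinuous at $\delta=0$.

3) We construct a linear regulator that meets any deadline beyond $\tau_2+\max\{\tau_1,\tau_2\}$ (Theorem \ref{th:lin}). Unlike the design in \cite{WK}, it tolerates sensor noise, and it needs neither initial bounds nor an observability condition on the disturbance.

Several tools are borrowed. Parametrizing a hyperbolic system by its distal output is the flatness approach \cite{PR}. The indistinguishability argument in Theorem \ref{th:opt} comes from set-membership estimation and optimal recovery \cite{BR,MR}. Truncating at a noise-dependent polynomial degree is standard in ill-posed extrapolation \cite{DT,BDM}. To our knowledge, the two intermediate laws and the pair of rescue times are new.

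\subsection{Notation}
\begin{itemize}
\item $|\cdot|$ is the maximum norm of a vector, and $\|\cdot\|_\infty$ is the essential supremum norm. $W^{n,\infty}$ consists of the functions whose derivatives of order $0,\dots,n$ are bounded.
\item $u[t]$ is the profile $u(\cdot,t)$, and $\mathcal I$ denotes $n$-fold integration in time from $0$.
\item $K$ and $c$ are positive constants that may change from line to line. They depend on the model and on the fixed times under discussion. Like the constants in $O(\cdot)$, they do not depend on $R$, $\delta$, the initial data or the noise.
\end{itemize}

\section{Problem Formulation}
\subsection{Plant}
For $x\in[0,1]$ and $t\ge0$, consider
\begin{align}
\dot Y&=AY+Bw(0,t)+G_1d(t),\label{p1}\\
z_t&=-q_1z_x+d_1w+G_2(x)d(t),\label{p2}\\
w_t&=q_2w_x+d_2z+G_3(x)d(t),\label{p3}\\
z(0,t)&=pw(0,t)+CY+G_4d(t),\label{p4}\\
w(1,t)&=qz(1,t)+G_5d(t)+U(t),\label{p5}
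\end{align}
where $z,w,U$ are scalar, $Y=(y_1,\dots,y_n)^T$, $n\ge1$, and $G_2,G_3$ are continuous.
\begin{assm}\label{as:plant}
All parameters are known, $q_1,q_2>0$, and $pd_1d_2\neq0$. The matrix $A$ has ones on its first superdiagonal and zeros above it, and $B=(0,\dots,0,b)^T$ with $b>0$.
\end{assm}
Only the condition $d_1d_2\ne0$ is added to the plant of \cite{WK}. Put
\[
\tau_i=1/q_i,\qquad \underline\tau=\min\{\tau_1,\tau_2\},\qquad \overline\tau=\max\{\tau_1,\tau_2\}.
\]
Initial profiles are in $L^\infty$, inputs are in $L^\infty_{\rm loc}$, and solutions are understood along characteristics.

\subsection{Exogenous signals and measurements}
The disturbance is $d=P_dv$ with $\dot v=S_dv$. The tracking error is $e=y_1-r$, and the safe set is $e\ge\ell(t)$.
\begin{assm}\label{as:exo}
The matrices $P_d,S_d$ are known, and $e^{S_dt}$ is bounded for $t\ge0$. The reference $r$ and the barrier $\ell$ are known elements of $W^{n,\infty}(0,\infty)$, and $\ell(t)\to0$.
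\end{assm}
This covers the barrier functions $h(e,t)$ in Assumption 3 of \cite{WK}. Each of them is strictly monotone in $e$, its zero $\ell(t)$ has the stated properties, and the case $e\le\ell(t)$ is symmetric.

The sensors are those of \cite{WK}, now with noise:
\[
m(t)=\big(y_1(t),\,z(1,t)\big)+\nu(t).
\]
Let $X_0=(Y(0),z[0],w[0],v(0))$, and let $\|X_0\|$ be the largest supremum norm of its components. A \emph{scenario} is a pair $(X_0,\nu)$. Given a nominal value $\bar X_0$, a scenario is \emph{admissible} if
\[
\|X_0-\bar X_0\|\le R,\qquad \|\nu\|_\infty\le\delta .
\]

\subsection{Control Objective}
A \emph{controller} is any causal rule that generates $U$ from the records of $m$ and $U$, and for which the closed loop has a unique solution on each bounded time interval. It may be nonlinear, time-varying or discontinuous. The objective is to guarantee $e(t)\ge\ell(t)$ while keeping the \emph{clearance} $e(t)-\ell(t)$ small in the worst case.

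Every solution is the sum of a \emph{free motion} ($U=0$) and a forced motion ($X_0=0$). Denote their noise-free measurements by $m^0=(y^0,m^0_2)$ and $m^U=(y^U,m^U_2)$. The controller can compute the \emph{innovation}
\[
\iota=m-m^U=m^0+\nu,
\]
which does not depend on $U$. Every causal map $\iota\mapsto U$ is therefore a controller.

Conversely, two scenarios with the same innovation on $(0,T)$ receive the same input on $(0,T)$. Indeed, the input of the first also solves the closed loop of the second. By finite propagation speed, they then have the same value of $y^U(T+\tau_2)$. This motivates the definition
\begin{equation}\label{omega}
\omega(t)=\sup\big\{|y^0(t)|:\ \|X_0\|\le R,\ |m^0|\le\delta\text{ a.e. on }(0,t-\tau_2)\big\}.
\end{equation}

\section{Safe Control without Bounds on the Initial Data}
Three transformations lead to a predictor for $y^0$. The first straightens the characteristics, and the second expresses the output through one characteristic trace. The third reduces the disturbance to a finite-dimensional term and avoids differentiating the measurements.

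\subsection{First transformation}
In the coordinates $\xi=t-\tau_1x$, $\eta=t+\tau_2x$, equations \eqref{p2}, \eqref{p3} with $d=0$ become
\begin{equation}\label{char}
z_\eta=\kappa_1w,\qquad w_\xi=\kappa_2z,\qquad
\kappa_i=\frac{d_i\tau_i}{\tau_1+\tau_2},\qquad \kappa:=\kappa_1\kappa_2\ne0 .
\end{equation}
We write $z\pt{\xi,\eta}$ for a value in these coordinates. At time $t$ the two boundaries are at $\pt{t,t}$ and $\pt{t-\tau_1,t+\tau_2}$. The initial segment joins $\pt{0,0}$ to $\pt{-\tau_1,\tau_2}$.

We use three classical problems for \eqref{char}.
\begin{itemize}
\item[(P1)] The pair $(z,w)$ is given on a segment of $x={\rm const}$ or of $t=0$. The domain is the characteristic rectangle that has this segment as a diagonal.
\item[(P2)] The trace $z\pt{\cdot,\eta_*}$ is given on one side of a characteristic rectangle, and $w\pt{\xi_*,\cdot}$ on an adjacent side.
\item[(P3)] The data are $Y(0)$ and $w\pt{0,\cdot}$, with \eqref{p1}, \eqref{p4} and $d=0$ imposed at $x=0$, on the triangle $0\le\xi\le\eta\le t$. Alternatively, the datum is $z\pt{\cdot,\tau_2}$, with $w=qz$ imposed at $x=1$, on the triangle $\eta\ge\tau_2$, $\xi\le T-\tau_1$, $x\le1$.
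\end{itemize}
Each is a Volterra system. Successive approximation gives a unique solution, bounded by $K$ times the supremum of the data. Problem (P1) on $x={\rm const}$ also preserves $W^{n,\infty}$ bounds, since it commutes with $\partial_t$. By (P1), we extend solutions across $x=1$ whenever convenient.

Let $E(u)=\sum_{j\ge0}u^j/(j!)^2$. The solution of (P2) with data $(0,f)$, and the one with data $(\zeta,0)$, satisfy respectively
\begin{align}
z\pt{\xi,\eta}&=\kappa_1\int_{\eta_*}^{\eta}E\big(\kappa(\xi-\xi_*)(\eta-\sigma)\big)f(\sigma)\,d\sigma,\label{G1}\\
w\pt{\xi,\eta}&=\kappa_2\int_{\xi_*}^{\xi}E\big(\kappa(\xi-\sigma)(\eta-\eta_*)\big)\zeta(\sigma)\,d\sigma.\label{G2}
\end{align}

For $d=0$, the rows of \eqref{p1} express $y_i$ as a monic polynomial of degree $i-1$ in $\partial_t$ applied to $y_1$. The last row and \eqref{p4} then give
\begin{equation}\label{flat}
(z,w)(0,t)=\big(\chi_z(\partial_t),\chi_w(\partial_t)\big)y_1(t),
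\end{equation}
where $\chi_z,\chi_w$ are polynomials of degree $n$ with leading coefficients $p/b$ and $1/b$.

\begin{lema}\label{le:flat}
1) Let $\mathcal V$ be a finite-dimensional space of functions of $t$ that is invariant under differentiation. Replace the disturbance terms in \eqref{p1}--\eqref{p4} by elements of $\mathcal V$, bounded and measurable in $x$. Then these equations have a solution with $y_1\equiv0$ whose components lie in $\mathcal V$ for each $x$. Its norm is at most $K$ times that of the forcing.

2) If $g\in W^{n,\infty}_{\rm loc}(\mathbb R)$ vanishes for $t\le\tau_2$, there is an input with $y^U=g$. Its restriction to $(0,T)$ depends only on $g|_{(0,T+\tau_2)}$.

3) If a solution of the plant has $y_1\in W^{n,\infty}(0,\infty)$, then $Y,z,w,U$ are bounded.
\end{lema}
\begin{proof}
1) Starting from $y_1=0$, the rows of \eqref{p1} determine $y_2,\dots,y_n,w(0,\cdot)$ in $\mathcal V$, and \eqref{p4} determines $z(0,\cdot)$. Equations \eqref{p2}, \eqref{p3} are then a linear ODE in $x$ with values in $\mathcal V^2$.

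2) Solve (P1) with the data \eqref{flat} for $y_1=g$. The value at $(x,t)$ depends only on $g$ in $[t-\tau_1x,t+\tau_2x]$, so the initial state is zero. Set $U=w(1,\cdot)-qz(1,\cdot)$.

3) Subtract the solution given by 1), with $\mathcal V$ spanned by the entries of $e^{S_dt}$. That solution is bounded. By \eqref{flat} and (P1), the difference is bounded at time $t\ge\tau_1$ by $K\|y_1\|_{W^{n,\infty}(t-\tau_1,t+\tau_2)}$. Equation \eqref{p5} then bounds $U$.
\end{proof}

\subsection{Second transformation}
With $s=\lambda+\kappa/\lambda$, define
\begin{equation}\label{H}
\Theta(\lambda)=\frac{1-\kappa/\lambda^2}{\chi_w(s)-\kappa_2\chi_z(s)/\lambda},\qquad
H(t,\eta)=\frac1{2\pi i}\oint\Theta(\lambda)e^{\lambda(t-\eta)+\kappa t/\lambda}\,d\lambda .
\end{equation}
The contour is a circle enclosing the origin and all poles of $\Theta$. The following lemma is proved in Appendix A.

\begin{lema}\label{le:H}
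1) Let $(Y,z,w)$ solve \eqref{p1}--\eqref{p4} with $d=0$ and $Y(0)=0$, and put $f=w\pt{0,\cdot}$. Then
\begin{equation}\label{rep}
y_1(t)=\int_0^tH(t,\eta)f(\eta)\,d\eta,\qquad
y_1^{(n)}(t)=bf(t)+\int_0^t\partial_t^nH(t,\eta)f(\eta)\,d\eta .
\end{equation}

2) On bounded sets, $H=b(t-\eta)^{n-1}/(n-1)!+O(|t-\eta|^n)$, and $|\partial_\eta^j\partial_t^iH|\le K^{j+1}$ for all $j\ge0$ and $0\le i\le n$.

3) For fixed $t,\eta$ and all large $k$, we have $\max_{k\le j\le k+2n}|\partial_\eta^jH(t,\eta)|\ge c^k$.
\end{lema}

\subsection{Third transformation}
Let $\mathcal V$ be the kernel of $\partial_t^n\chi_S(\partial_t)$, where $\chi_S$ is the characteristic polynomial of $S_d$. Let $\mathcal E$ be the space of solutions of \eqref{char} in the plane whose traces on $x=1$ lie in $\mathcal V^2$.

Its elements solve a constant-coefficient ODE in $x$ with values in $\mathcal V^2$. Hence $\mathcal E$ has finite dimension $n_e$, consists of entire functions, and is invariant under $\partial_\xi$ and $\partial_\eta$. Since $\partial_\xi\partial_\eta=\kappa\neq0$ on $\mathcal E$, both derivatives are invertible there. Moreover,
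\begin{equation}\label{norm}
\|(z,w)\|_{\mathcal E}=\max_{0\le j<n_e}|\partial_\xi^jz\pt{0,\tau_2}|
\end{equation}
is a norm on $\mathcal E$. To see this, note that $\partial_\eta=\kappa\partial_\xi^{-1}$ is a polynomial in $\partial_\xi$ on $\mathcal E$. If \eqref{norm} is zero, the Cayley--Hamilton theorem shows that all derivatives of $z$ vanish at $\pt{0,\tau_2}$. Thus $z=0$ and $w=z_\eta/\kappa_1=0$.

\begin{lema}\label{le:int}
For each free motion there are a solution $(\mathsf z,\mathsf w)$ of \eqref{char} and an element $(z^\circ,w^\circ)\in\mathcal E$, both $O(\|X_0\|)$ on bounded sets, such that
\begin{align}
(\mathsf z,\mathsf w)(0,\cdot)&=\big(\chi_z(\partial_t),\chi_w(\partial_t)\big)\mathcal Iy^0,\label{left}\\
(\mathsf z-z^\circ,\mathsf w-w^\circ)(1,\cdot)&=(1,q)\,\mathcal Im_2^0 .\label{right}
\end{align}
The function $f=\mathsf w\pt{0,\cdot}$ is continuous, and
\begin{equation}\label{pred}
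y^0(t)=bf(t)+\int_0^t\partial_t^nH(t,\eta)f(\eta)\,d\eta .
\end{equation}
\end{lema}
\begin{proof}
Apply $\mathcal I$ to the free motion. The result solves the plant equations with $d$ replaced by $\mathcal Id$, and with the extra forcing $(Y(0),z[0],w[0])\,t^{n-1}/(n-1)!$ in \eqref{p1}--\eqref{p3}. All forcing terms lie in $\mathcal V$.

Subtract the solution of Lemma \ref{le:flat}, part 1), and call the difference $(\mathsf Y,\mathsf z,\mathsf w)$. It solves \eqref{p1}--\eqref{p4} with $d=0$ and has output $\mathcal Iy^0$. This gives \eqref{left}, $\mathsf Y(0)=0$, and the continuity of $f$. By \eqref{p5}, its trace on $x=1$ is $(1,q)\mathcal Im_2^0$ plus an element of $\mathcal V^2$. This element defines $(z^\circ,w^\circ)$. Finally, \eqref{pred} is the second formula in \eqref{rep}.
\end{proof}

\subsection{Predictor and control law}
Fix $T_o>\overline\tau$. Given any locally bounded signal $m=(m_1,m_2)$, proceed as follows.
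\begin{itemize}
\item Solve (P1) with the data \eqref{left}, using $m_1$ for $y^0$. Let $f_0$ be the trace $w\pt{0,\cdot}$ on $[0,T_o]$.
\item Solve (P1) with the data $(1,q)\mathcal Im_2$ on $x=1$. Let $f_1$ be the trace $w\pt{0,\cdot}$ on $[\tau_2,\infty)$.
\item Let $f^\circ$ be the element of $\{w\pt{0,\cdot}:(z,w)\in\mathcal E\}$ closest to $f_0-f_1$ in $L^2(\tau_2,T_o)$. It is unique by analyticity.
\end{itemize}
Put $\hat f=f_0$ on $[0,\tau_2]$ and $\hat f=f_1+f^\circ$ on $(\tau_2,\infty)$. For $t\ge\tau_2+T_o$, let $(\mathcal Pm)(t)$ be the right-hand side of \eqref{pred} with $\hat f$ in place of $f$.

The value $f_1(\eta)$ uses $m_2$ only up to time $\max\{\tau_1,\eta-\tau_2\}$. Hence $(\mathcal Pm)(t)$ uses $m$ only on $(0,t-\tau_2)$. For $m=m^0$, Lemma \ref{le:int} gives $f_0=f$ and $f_1=f-w^\circ\pt{0,\cdot}$, so $\hat f=f$. The functions $f_1,f^\circ$ are bounded in $W^{n,\infty}$, and $f_0$ in $L^\infty$, by $K\|m\|_\infty$. Thus the linear map $\mathcal P$ satisfies
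\begin{equation}\label{Pprop}
\mathcal Pm^0=y^0,\qquad
\|\mathcal Pm\|_{W^{n,\infty}(\tau_2+T_o,\,t)}\le K\|m\|_{L^\infty(0,\,t-\tau_2)} ,
\end{equation}
where $K$ depends on $t$.

To obtain bounds that are uniform in time, we restart the predictor periodically. Fix $t_a>0$ and $\psi\in C_c^\infty(0,2t_a)$ with $\sum_{k\in\mathbb Z}\psi(\cdot-kt_a)=1$. Set
\[
\psi_k(t)=\psi(t-\tau_2-T_o-kt_a),\qquad
(\mathcal P_km)(t)=\big(\mathcal P\,m(kt_a+\cdot)\big)(t-kt_a).
\]
Given a desired error $e_*\in W^{n,\infty}(0,\infty)$, the control law is the input of Lemma \ref{le:flat}, part 2), for
\begin{equation}\label{law}
y^U=\sum_{k\ge0}\psi_k\,(r+e_*-\mathcal P_k\iota).
\end{equation}
It is causal, because the right-hand side at time $t$ uses $\iota$ only up to $t-\tau_2$.

\subsection{Result of the linear regulator}
\begin{thme}\label{th:lin}
Let Assumptions \ref{as:plant}, \ref{as:exo} hold, and put $t_1=\tau_2+T_o+t_a$. There is a constant $\Gamma$, depending only on the model, $T_o$, $t_a$ and $\psi$, such that under \eqref{law} the following hold for every $X_0$ and every bounded $\nu$.

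1) For $t\ge t_1$, with $\nu$ extended by zero to negative times,
\[
|e(t)-e_*(t)|\le\Gamma\|\nu\|_{L^\infty(t-t_1-t_a,\,t-\tau_2)} .
\]

2) The plant states and the input are bounded. The norm $\|e\|_{W^{n,\infty}(0,\infty)}$ is bounded uniformly on bounded sets of scenarios.

3) If $\|\nu\|_\infty\le\delta$ and $e_*=\ell+\Gamma\delta$, then $0\le e(t)-\ell(t)\le2\Gamma\delta$ for $t\ge t_1$. In particular, $e(t)\to0$ when $\delta=0$.
\end{thme}
\begin{proof}
A time shift of a free motion is a free motion, so $\mathcal P_km^0=y^0$ on the support of $\psi_k$. Substituting \eqref{law} into $e=y^0+y^U-r$ gives
\[
e-e_*=\Big(1-\sum_{k\ge0}\psi_k\Big)(y^0-r-e_*)-\sum_{k\ge0}\psi_k\mathcal P_k\nu .
\]
The first term vanishes for $t\ge t_1$, and $\|y^0\|_{W^{n,\infty}(0,t_1)}\le K\|X_0\|$. At most two terms of the last sum are nonzero at any time. Each obeys \eqref{Pprop} on a window of fixed length. This proves 1) and the bound on $e$. Lemma \ref{le:flat}, part 3), completes 2), and 3) follows from 1).
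\end{proof}

\section{Least Clearance and Least Rescue Time}
\subsection{Result of the optimal safe control}
\begin{thme}\label{th:opt}
Let Assumptions \ref{as:plant}, \ref{as:exo} hold, and let $R>0$, $\delta\ge0$.

1) If a controller ensures $e(t)\ge\ell(t)$ at some time $t>\tau_2$ in all admissible scenarios, then the supremum of $e(t)-\ell(t)$ over these scenarios is at least $2\omega(t)$.

2) For any $0<\varepsilon\le t_a$, there is a controller that, in all admissible scenarios, keeps the plant states and the input bounded and ensures
\begin{equation}\label{tube}
0\le e(t)-\ell(t)\le\varepsilon+2\sup_{t-\varepsilon\le t'\le t}\omega(t')\qquad\text{for all }t\ge\tau_2+t_a .
\end{equation}
If $\delta=0$, it can be chosen so that $e(t)\to0$.

3) For each $t>\tau_2$, the right-hand side of \eqref{tube} tends to $2\omega(t)$ as $\varepsilon\to0$. Thus $2\omega(t)$ is the infimum of the worst-case clearance of safe controllers.
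\end{thme}
\begin{proof}
1) Let $X_0$ satisfy the constraints in \eqref{omega}, with measurement $m^0$. The two scenarios $(\bar X_0\pm X_0,\ \mp m^0\mathbf 1_{(0,t-\tau_2)})$ are admissible and have the same innovation on $(0,t-\tau_2)$. Their errors at time $t$ therefore differ by $2|y^0(t)|$, and both are at least $\ell(t)$.

2) Let $y_{\rm lin}$ be the right-hand side of \eqref{law} with $e_*=\ell$ and any $T_o>\overline\tau$. Let $a=y^0+y_{\rm lin}-r-\ell$ be the resulting clearance. By Theorem \ref{th:lin}, there is $\Lambda\ge1$ with $\|a\|_{W^{n,\infty}}\le\Lambda$ in all admissible scenarios.

Let $\underline a(t)$ be the infimum of $a(t)$ over the admissible scenarios that reproduce the observed innovation on $(0,t-\tau_2)$. All of them have the same $y_{\rm lin}(t)$. Half the difference of any two of their initial data satisfies the constraints in \eqref{omega}. Hence
\[
0\le a(t)-\underline a(t)\le2\omega(t).
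\]
These sets of scenarios shrink with $t$, so $\underline a(t)+\Lambda t$ is nondecreasing. In particular, $\underline a$ is measurable. Extend it by zero to $t<0$.

Choose a smooth $\varphi\ge0$ of integral one, supported in $(0,\varepsilon/(2\Lambda))$. Choose a smooth step $\theta$ that is $0$ for $t\le\tau_2$ and $1$ for $t\ge\tau_2+t_a$. Use Lemma \ref{le:flat}, part 2), to impose
\[
y^U=y_{\rm lin}+\theta\,(\varepsilon/2-\varphi*\underline a).
\]
This law is causal. For $t\ge\tau_2+t_a$ it gives
\[
e-\ell=(a-\varphi*a)+\varepsilon/2+\varphi*(a-\underline a).
\]
Since $|a-\varphi*a|\le\varepsilon/2$, we obtain \eqref{tube}. The added term is bounded in $W^{n,\infty}$, so Lemma \ref{le:flat}, part 3), gives boundedness. If $\delta=0$, then $a=\underline a=0$ from time $t_1$ on. The added term eventually equals $\varepsilon/2$, and it can be faded smoothly to zero.

3) Take $t_j\uparrow t$ and near-maximizers for $\omega(t_j)$. A subsequence converges weakly in $L^2$ to some $X_0$ with $\|X_0\|\le R$. The plant is well posed in $L^2$, so the measurements converge weakly and the values $y^0(t)$ converge. The limit satisfies the constraint in \eqref{omega} on each $(0,T')$ with $T'<t-\tau_2$, and hence on $(0,t-\tau_2)$. The outputs are uniformly Lipschitz on $[0,t]$, so $\limsup\omega(t_j)\le\omega(t)$.
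\end{proof}

\subsection{Polynomial estimates and test motions}
Fix $t>\tau_2$. When $\delta>0$, write
\[
T=t-\tau_2,\qquad \xi_0=T-\tau_1,\qquad \rho=R/\delta,\qquad L=\log\rho .
\]
Let $N$ be the least integer with $(N!)^2\ge\rho$. As $\rho\to\infty$, Stirling's formula and the minimality of $N$ give
\begin{equation}\label{N}
N\sim\frac{L}{2\log L},\qquad \frac{R}{N!}\le\sqrt{R\delta}\le N!\,\delta,\qquad N!\le N\sqrt\rho .
\end{equation}
We use the inequalities of Markov and Chebyshev \cite{Rivlin}. If a polynomial $\pi$ of degree at most $k$ is bounded by one on $[-1,1]$, then $|\pi'|\le k^2$ there, and $|\pi(\sigma)|\le\cosh(k\arcosh\sigma)$ for $\sigma\ge1$. The next lemma is proved in Appendix B.

\begin{lema}\label{le:poly}
Let $J$ be a fixed compact interval of positive length with endpoint $\sigma_0$.

1) For any numbers $a_0,\dots,a_k$ there is $\zeta\in L^\infty(J)$ with
\[
\int_J(\sigma-\sigma_0)^i\zeta(\sigma)\,d\sigma=a_i\quad(0\le i\le k),\qquad \|\zeta\|_\infty\le K^{k+1}\max_i|a_i| .
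\]

2) Let $g$ be entire, with $|g^{(j)}(\sigma_0)|\le RK_0^{j+1}$ for all $j$ and $|g|\le K_0\delta$ on $J$, where $K_0$ is fixed. Then, for large $\rho$,
\[
|g^{(j)}(\sigma_0)|\le K^Nj!\,\delta\quad(j\le3N),\qquad
\sup_J|g^{(j)}|\le KN^{2n_e}\delta\quad(j\le n_e).
\]
\end{lema}

The lower bounds use the following free motions.

\begin{lema}\label{le:test}
1) For $f\in L^\infty(0,\tau_2)$ and $\zeta\in L^\infty(-\tau_1,0)$, there is a free motion with $Y(0)=0$ and $v(0)=0$ such that $w\pt{0,\cdot}=f$ and $z\pt{\cdot,\tau_2}=\zeta$ on these intervals. It satisfies $\|X_0\|\le K(\|f\|_\infty+\|\zeta\|_\infty)$.

2) Let $0<T<\tau_1$, $k\ge1$, and $\pi(\eta)=\sum_{i\le k}\pi_i(\eta-\tau_2)^i$ with $|\pi_i|\le a$. There is a free motion with $Y(0)=0$, $v(0)=0$ and $\|X_0\|\le aK^k(k!)^2$, such that $z(1,\cdot)=0$ on $(0,T)$ and
\[
w\pt{0,\cdot}=0\ \text{ on }(0,\tau_2),\qquad |w\pt{0,\cdot}-\pi|\le aK^k/(k!)^2\ \text{ on }(\tau_2,t).
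\]
\end{lema}
\begin{proof}
1) Solve (P2) on $[-\tau_1,0]\times[0,\tau_2]$ with the given data. Take its trace on the diagonal $t=0$ as the initial profile. By uniqueness in (P1), the free motion agrees with this solution above the diagonal.

2) Here $\xi_0<0$. Apply 1) with $f=0$ and with $\zeta$ supported in $[\xi_0,0]$. By (P3), the motion vanishes on the triangle $\eta\ge\tau_2$, $\xi\le\xi_0$. Hence $z(1,\cdot)=0$ on $(0,T)$, and $w\pt{\xi_0,\cdot}=0$ on $(\tau_2,t)$. Formula \eqref{G2} on $[\xi_0,0]\times[\tau_2,t]$ yields
\begin{equation}\label{series}
w\pt{0,\eta}=\kappa_2\sum_{i\ge0}\frac{(-\kappa)^i(\eta-\tau_2)^i}{(i!)^2}\int_{\xi_0}^0\xi^i\zeta(\xi)\,d\xi .
\end{equation}
By Lemma \ref{le:poly}, part 1), we can make the terms with $i\le2k$ sum to $\pi$, using $\|\zeta\|_\infty\le aK^k(k!)^2$. The remaining terms are bounded by $aK^k(k!)^2/((2k)!)^2\le aK^k/(k!)^2$.
\end{proof}

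\subsection{Result on the growth of the clearance}
\begin{thme}\label{th:growth}
Let Assumptions \ref{as:plant}, \ref{as:exo} hold, and fix $t=T+\tau_2$.

1) If $0<T<\underline\tau$, then $cR\le\omega(t)\le KR$ for every $\delta\ge0$.

2) If $\tau_1<T<\tau_2$, then for all large $\rho$,
\[
e^{-KL/\log L}\sqrt{R\delta}\le\omega(t)\le e^{KL/\log L}\sqrt{R\delta}.
\]

3) If $\tau_2<T<\tau_1$, then as $\rho\to\infty$,
\[
\log\frac{\omega(t)}{\delta}\sim\frac{\gamma}{2}\,\frac{L}{\log L},\qquad \gamma=\arcosh\frac{t}{t-2\tau_2}.
\]

4) If $T>\overline\tau$, then $\omega(t)\le K\delta$, and $\omega(t)\ge c\delta$ whenever $R\ge\delta$.
\end{thme}
\begin{proof}
1) The upper bound is well-posedness. Since $H(t,\cdot)$ is analytic and nonzero, some polynomial $\pi$ has $\int_{\tau_2}^tH(t,\eta)\pi(\eta)\,d\eta\ne0$. Apply Lemma \ref{le:test}, part 2), to this $\pi$ with $k$ large. By \eqref{rep}, $y^0=0$ on $[0,\tau_2]$ and $y^0(t)\neq0$. Thus $m^0=0$ on $(0,T)$, and scaling this motion gives $\omega(t)\ge cR$.

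\medskip
For the upper bounds in 2) and 3), take a motion that satisfies the constraints in \eqref{omega}, and use the notation of Lemma \ref{le:int}. From \eqref{left}, \eqref{right} and (P1),
\begin{align}
(\mathsf z,\mathsf w)&=O(\delta)&&\text{for }0\le\xi\le\eta\le T,\label{sl}\\
(\mathsf z,\mathsf w)&=(z^\circ,w^\circ)+O(\delta)&&\text{for }-\tau_1\le\xi\le\xi_0,\ \tau_2\le\eta\le t .\label{sr}
\end{align}
In particular, $f=O(\delta)$ on $[0,T]$. Everywhere on $[0,t]$ we have $f=O(R)$.

\medskip
2) \emph{Upper bound.} Now $0<\xi_0<T$, and neither \eqref{sl} nor \eqref{sr} controls $f$ on $(T,\tau_2)$. Define
\begin{equation}\label{Z}
\mu_j=\int_T^{\tau_2}\frac{(\tau_2-\eta)^j}{j!}f(\eta)\,d\eta,\qquad
Z(\xi)=\kappa_1\sum_{j\ge0}\kappa^j\mu_j\frac{\xi^j}{j!}.
\end{equation}
Then $|\mu_j|\le RK^{j+1}/j!$. Consider (P2) on $[0,\xi_0]\times[T,\tau_2]$. By \eqref{sl} and \eqref{G1}, $\mathsf z\pt{\cdot,\tau_2}=Z+O(\delta)$. By \eqref{sr}, the entire function
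\[
g=Z-z^\circ\pt{\cdot,\tau_2}
\]
is therefore $O(\delta)$ on $[0,\xi_0]$. It also satisfies $|g^{(j)}(0)|\le RK^{j+1}$. Lemma \ref{le:poly}, part 2), and \eqref{N} give
\begin{equation}\label{gj}
|g^{(j)}(0)|\le K^N\sqrt{R\delta}\qquad(j\le N+n_e).
\end{equation}

We first bound the finite-dimensional term. For $N\le j<N+n_e$,
\[
|Z^{(j)}(0)|\le RK^N/N!\le K^N\sqrt{R\delta}.
\]
Together with \eqref{gj} and \eqref{norm}, this gives $\|\partial_\xi^N(z^\circ,w^\circ)\|_{\mathcal E}\le K^N\sqrt{R\delta}$. Since $\partial_\xi$ is invertible on $\mathcal E$, the same bound holds for $\|(z^\circ,w^\circ)\|_{\mathcal E}$, with a larger $K$.

It follows from \eqref{sr} that $|f|\le K^N\sqrt{R\delta}$ on $[\tau_2,t]$. It follows from \eqref{gj} that $|\mu_j|\le K^N\sqrt{R\delta}$ for $j\le N$. In \eqref{pred}, only the integral over $(T,\tau_2)$ remains. Expanding the kernel about $\eta=\tau_2$ and using Lemma \ref{le:H}, part 2), we bound it by
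\[
\sum_{j\ge0}K^{j+1}|\mu_j|\le K^N\sqrt{R\delta}+RK^N/N! .
\]
By \eqref{N}, the upper bound follows.

\emph{Lower bound.} By Lemma \ref{le:H}, part 3), some $j\in[N,N+2n]$ satisfies $|\partial_\eta^jH(t,\tau_2)|\ge c^N$. By Lemma \ref{le:poly}, part 1), choose $f$ supported in $[T,\tau_2]$, with $\|f\|_\infty\le K^N$, such that for $0\le i\le2N$
\[
\int_T^{\tau_2}(\eta-\tau_2)^if(\eta)\,d\eta=\begin{cases}1,&i=j,\\0,&i\ne j.\end{cases}
\]
Take the motion of Lemma \ref{le:test}, part 1), with this $f$ and $\zeta=0$. By (P3), it vanishes for $0\le\xi\le\eta\le T$, so $y^0=0$ on $[0,T]$.

The trace $z\pt{\xi,\tau_2}$ is zero for $\xi<0$. For $0<\xi<\xi_0$ it equals the function $Z$ of \eqref{Z}, formed from the present $f$. The first $N$ moments vanish, so $|Z|\le K^N/(N!)^2$. By (P3), the same bound holds for $z(1,\cdot)$ on $(0,T)$. By (P1), it then holds for $w\pt{0,\cdot}$ on $(\tau_2,t)$. Formula \eqref{rep} now gives
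\[
y^0(t)=\frac{\partial_\eta^jH(t,\tau_2)}{j!}+O\Big(\frac{K^N}{(2N)!}\Big)+O\Big(\frac{K^N}{(N!)^2}\Big).
\]
Thus, for some fixed $K_1$ and all large $N$,
\[
\|X_0\|\le K_1^N,\qquad \|m^0\|_{L^\infty(0,T)}\le\frac{K_1^N}{(N!)^2},\qquad |y^0(t)|\ge\frac{c^N}{N!}.
\]
After multiplication by $RK_1^{-N}$, this motion satisfies the constraints in \eqref{omega}. By \eqref{N}, $\omega(t)\ge Rc^N/N!\ge c^N\sqrt{R\delta}/N$.

\medskip
3) \emph{Upper bound.} Now $\xi_0<0$. Fix $\epsilon\in(0,1)$ and put $M=\lceil(1+\epsilon)N\rceil$. Consider (P2) for $(\mathsf z-z^\circ,\mathsf w-w^\circ)$ on $[\xi_0,0]\times[\tau_2,t]$. By \eqref{sr} and \eqref{G2}, on $[\tau_2,t]$ we have
\[
f(\eta)=w^\circ\pt{0,\eta}+\sum_{i\ge0}a_i(\eta-\tau_2)^i+O(\delta),\qquad |a_i|\le\frac{RK^{i+1}}{(i!)^2},
\]
where the series has the form \eqref{series}. The terms with $i>M$ sum to at most $RK^M/(M!)^2$, which is below $\delta$ for large $\rho$. Hence
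\[
g(\eta)=w^\circ\pt{0,\eta}+\sum_{i\le M}a_i(\eta-\tau_2)^i
\]
equals $f+O(\delta)$ on $[\tau_2,t]$. In particular, $g=O(\delta)$ on $[\tau_2,T]$. Lemma \ref{le:poly}, part 2), bounds its first $n_e$ derivatives there by $KN^{2n_e}\delta$.

Let $\Pi$ be the characteristic polynomial of $\partial_\eta$ on $\mathcal E$. Then $\Pi(\partial_\eta)g$ is a polynomial of degree at most $M$, bounded by $KN^{2n_e}\delta$ on $[\tau_2,T]$. The increasing affine map of $[\tau_2,T]$ onto $[-1,1]$ sends $t$ to $t/(t-2\tau_2)$. By Chebyshev's inequality,
\[
|\Pi(\partial_\eta)g|\le KN^{2n_e}e^{\gamma M}\delta\qquad\text{on }[\tau_2,t].
\]
Integrating this ODE from $\tau_2$ gives the same bound for $g$, hence for $f$, and by \eqref{pred} for $y^0(t)$. Now use \eqref{N} and let $\epsilon\to0$.

\emph{Lower bound.} Put $k=\lfloor(1-\epsilon)N\rfloor$. Let $\pi$ be the Chebyshev polynomial of degree $k$ for $[\tau_2,T]$. Its coefficients are at most $K^k$, and $|\pi|\le1$ on $[\tau_2,T]$. For $\eta\ge T$ it equals $\cosh(k\gamma(\eta))$, where $\gamma(\cdot)$ is continuous and strictly increasing, with $\gamma(t)=\gamma$.

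For large $\rho$, Lemma \ref{le:test}, part 2), and \eqref{rep} give a motion with
\[
\|X_0\|\le K^k(k!)^2\le\rho,\qquad \|m^0\|_{L^\infty(0,T)}\le K_2,
\]
where $K_2\ge1$ is fixed, and with
\[
y^0(t)=\int_{\tau_2}^tH(t,\eta)\pi(\eta)\,d\eta+O(1).
\]
By Lemma \ref{le:H}, part 2), $H(t,\eta)>0$ on some interval $(t-\epsilon_0,t)\subset(T,t)$. The integral over $\eta<t-\epsilon_0$ is $O(e^{k\gamma(t-\epsilon_0)})$. For each $\epsilon_1\in(0,\epsilon_0)$, the rest is at least $c\,e^{k\gamma(t-\epsilon_1)}$. Therefore $y^0(t)\ge e^{(\gamma-o(1))k}$. Multiply the motion by $\delta/K_2$, use \eqref{N}, and let $\epsilon\to0$.

\medskip
4) The upper bound follows from \eqref{Pprop} with $\overline\tau<T_o<T$. For the lower bound it suffices, by scaling, to find one free motion with $y^0(t)\ne0$.

With $d=0$, the output $e^{st}$ belongs to a complex free motion exactly when
\[
\Delta(s):=(-q,\ 1)\,e^{\mathcal M(s)}\begin{pmatrix}\chi_z(s)\\ \chi_w(s)\end{pmatrix}=0,\qquad
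\mathcal M(s)=\begin{pmatrix}-\tau_1s&\tau_1d_1\\-\tau_2d_2&\tau_2s\end{pmatrix}.
\]
As $s\to+\infty$, $e^{-\tau_2s}e^{\mathcal M(s)}\to{\rm diag}(0,1)$, so $\Delta(s)\sim s^ne^{\tau_2s}/b$. An entire function of exponential type without zeros has the form $e^{c_0+c_1s}$. Since $n\ge1$, $\Delta$ must have a zero. The real part of a suitable multiple of this mode has $y^0(t)=1$.
\end{proof}

\begin{remark}\rm
The square root has a simple origin. For $\tau_1<T<\tau_2$, a wave traveling toward the ODE has not yet reached any sensor, but the in-domain coupling sends back an echo. Up to exponential factors, the $j$th moment of the wave enters the echo with weight $1/(j!)^2$ and the future output with weight $1/j!$. Moments are lost in the noise once $R/(j!)^2\approx\delta$, and their effect on the output is then $R/j!\approx\sqrt{R\delta}$.
\end{remark}

\subsection{Result on the rescue time}
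Let $t_*(\delta)$ be the infimum of the times $t_1$ for which one controller ensures $e(t)\ge\ell(t)$ for all $t\ge t_1$, all $X_0$, and all $\|\nu\|_\infty\le\delta$.

\begin{thme}\label{th:time}
Under Assumptions \ref{as:plant}, \ref{as:exo},
\[
t_*(0)=\tau_2+\min\{\tau_1,\tau_2\},\qquad
t_*(\delta)=\tau_2+\max\{\tau_1,\tau_2\}\quad\text{for every }\delta>0 .
\]
Every deadline beyond $t_*(\delta)$ can be met with bounded plant states and input. If $\delta=0$, one can also have $e(t)=\ell(t)$ from the deadline on.
\end{thme}
\begin{proof}
Suppose a controller is safe at time $t$ for all initial data. Let $y_\circ$ be the value of $y^U(t)$ that it produces from zero innovation. If $|m^0|\le\delta$ on $(0,t-\tau_2)$, both scenarios $(\pm X_0,\mp m^0\mathbf 1_{(0,t-\tau_2)})$ have zero innovation there. Safety in both requires
\[
|y^0(t)|\le y_\circ-r(t)-\ell(t).
\]
Hence $\omega(t)$ stays bounded as $R\to\infty$. Theorem \ref{th:growth} excludes this for $\tau_2<t<\tau_2+\underline\tau$. If $\delta>0$, it also excludes it for $\tau_2+\underline\tau<t<\tau_2+\overline\tau$. This proves both lower bounds. For $\delta>0$, Theorem \ref{th:lin} gives the upper bound.

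Now let $\delta=0$. The quantity \eqref{omega} is nondecreasing in $\delta$. Letting $\delta\to0$ in parts 2)--4) of Theorem \ref{th:growth} shows that $\omega(t)=0$ for every $R$ and every $t>\tau_2+\underline\tau$ other than $\tau_2+\overline\tau$. A time shift covers that instant too.

By linearity, $y^0(t)$ is therefore a function of $\iota|_{(0,t-\tau_2)}$ whenever $t>\tau_2+\underline\tau$. Given $t_1>\tau_2+\underline\tau$, let $\theta$ be a smooth step that rises from $0$ to $1$ inside $(\tau_2+\underline\tau,t_1)$. The law $y^U=\theta\,(r+\ell-y^0)$ is then causal, and it gives $e=\ell$ for $t\ge t_1$. Boundedness follows from Lemma \ref{le:flat}, part 3).
\end{proof}

\section{Application to UAV Safe Delivery}
The cable-payload model in Sec.~5 of \cite{WK} has $q_1=q_2=\sqrt{294}$, $p=-1$ and $d_1=d_2=1$. It also has additional terms $z$ and $w$ on the right of \eqref{p2} and \eqref{p3}, respectively. Multiplying all signals by $e^{-t}$ removes these terms and replaces $A,S_d$ by $A-I,S_d-I$. Assumptions \ref{as:plant}, \ref{as:exo} hold for the rescaled model.

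The estimate in Theorem \ref{th:lin}, part 1), involves a window of fixed length, so it survives the rescaling with a larger $\Gamma$. The noise-free lower bound of Theorem \ref{th:time} is unaffected. Since $\tau_1=\tau_2$, the infimal rescue time at every noise level is
\[
2/\sqrt{294}\approx0.117\ \text{s}.
\]
The simulation in \cite{WK} assumes that the unmeasured initial states are known within $\pm0.2$. No such knowledge is needed for any deadline beyond $0.117$ s, whereas no controller can do without prior knowledge for an earlier deadline. This statement places no limit on the control force. The two intermediate laws of Theorem \ref{th:growth} require unequal speeds and do not occur in this example.

\section{Conclusion}
For the constant-coefficient plant with nonzero couplings, we have determined the least clearance that safe output feedback requires and the infimal time after which bounds on the initial data become unnecessary. When the speeds differ, the coupling lets the sensors anticipate the output before the classical observation time. With exact sensors this shortens the rescue. With noise it reduces the clearance to about $\sqrt{R\delta}$ or to nearly $\delta$, depending on which wave is faster.

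The growth laws hold at fixed times and exclude the transition instants. The constant in the subpolynomial factor of the square-root law is not identified. Of the controllers given, only \eqref{law} is in closed form. Input constraints, uncertain parameters and spatially varying couplings are not treated.

\section*{Appendix}
\subsection*{A. Proof of Lemma \ref{le:H}}
We have $\Theta(\lambda)\sim b\lambda^{-n}$ at infinity. Expanding the integrand in \eqref{H} there gives the first claim of 2). Differentiating under the integral gives the second.

For 1), put $\varrho=\chi_z(s)\Theta-\kappa_1/\lambda$ and consider
\[
(z,w)=\Big(\frac{\kappa_1}{\lambda},\,1\Big)e^{\kappa\xi/\lambda+\lambda\eta}
+\varrho\,\Big(1,\,\frac{\kappa_2}{\lambda}\Big)e^{\lambda\xi+\kappa\eta/\lambda}.
\]
Both terms solve \eqref{char}. By the definition of $\Theta$, the trace on $x=0$ is $(\chi_z(s),\chi_w(s))\Theta e^{st}$. This is therefore a solution of \eqref{p1}--\eqref{p4} with output $\Theta e^{st}$.

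Let $f\in C_c^\infty(0,\infty)$ have Laplace transform $\mathcal Lf$. Integrate these solutions against $\mathcal Lf(\lambda)\,d\lambda/(2\pi i)$ along a vertical line to the right of all singularities. To the right of this line $\mathcal Lf$ decays faster than any power of $|\lambda|$, and $\varrho$ is bounded.

Moving the line to the right shows that the resulting solution has $Y(0)=0$, and that the second term contributes nothing to $w\pt{0,\cdot}$. The first term contributes $f$. By uniqueness in (P3),
\[
y_1(t)=\frac1{2\pi i}\int\Theta(\lambda)e^{\kappa t/\lambda}\,\mathcal Lf(\lambda)\,e^{\lambda t}\,d\lambda .
\]
For fixed $t$, the function $\Theta(\lambda)e^{\kappa t/\lambda}$ is holomorphic near infinity and vanishes there. It is thus the Laplace transform of $u\mapsto H(t,t-u)$. The convolution theorem gives the first formula in \eqref{rep}.

The formula extends to $f\in L^\infty$ by bounded almost-everywhere approximation, under which the successive approximations for (P3) pass to the limit. Differentiating $n$ times and using 2) gives the second formula.

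For 3), write
\[
\Theta(\lambda)=\frac{\lambda^{n-1}(\lambda^2-\kappa)}{D(\lambda)},\qquad
D(\lambda)=\lambda^{n+1}\chi_w(s)-\kappa_2\lambda^n\chi_z(s).
\]
The polynomial $D$ has degree $2n+1\ge3$, and $D(0)=-p\kappa_2\kappa^n/b\ne0$. The numerator has only two nonzero roots, so $\Theta$ has at least one nonzero pole.

Split $H(t,\cdot)=F_0+F_1$, where $F_0$ is the residue at the origin and $F_1$ is the sum of the other residues. Integrating over small circles shows that $F_0^{(j)}(\eta)=O(\epsilon^j)$ for each $\epsilon>0$. The function $F_1$ is a nonzero exponential polynomial with $D(-\partial_\eta)F_1=0$. Because $D(0)\ne0$, the companion matrix of this ODE is invertible. The vector $(F_1^{(k)},\dots,F_1^{(k+2n)})(\eta)$ is its $k$th power applied to a nonzero vector, so it has norm at least $c^k$. Taking $\epsilon<c$ proves 3). \qed

\subsection*{B. Proof of Lemma \ref{le:poly}}
The Legendre polynomial of degree $i$ for $J$ is bounded by one on $J$. Its coefficients in powers of $\sigma-\sigma_0$ are at most $K^{i+1}$. Expanding $\pi=\sum_{i\le k}\pi_i(\sigma-\sigma_0)^i$ in this orthogonal basis gives
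\begin{equation}\label{coef}
\sum_{i\le k}|\pi_i|\le K^{k+1}\|\pi\|_{L^1(J)} .
\end{equation}
The functional $\pi\mapsto\sum a_i\pi_i$ therefore has norm at most $K^{k+1}\max|a_i|$ on this subspace of $L^1(J)$. Its Hahn--Banach extension is the function $\zeta$ required in 1).

For 2), let $\pi$ be the Taylor polynomial of $g$ of degree $3N$ at $\sigma_0$. On $J$, the remainder and its first $n_e$ derivatives are at most $RK^N/(3N)!$. Since $(3N)!\ge(N!)^3$ and $R\le(N!)^2\delta$, this is below $\delta$ for large $\rho$. Hence $\pi=O(\delta)$ on $J$. The first estimate follows from \eqref{coef}, and the second from Markov's inequality. \qed

\end{document}
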